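# Generalized Descent on Quartic Double Wells: Convergence from Every Initial Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Griewank's search trajectories are meant to reject all local minima above a given target level. We show that they do so on every sum of $\|x\|^4$ and a quadratic in $n\ge2$ variables, provided that the sensitivity is $1/2$ and a null set of trajectories is continued through infinity. An attainable target is then attained from every initial point in almost every direction. It is attained in every direction if the region below the target is contractible, which includes all targets between the two levels of a tilted double well. For $n\ge3$, no other sensitivity has this property. Neither has any other smooth, superquadratic radial term with positive second derivative in $\|x\|^2$. For targets strictly between the two levels, a two-step recursion succeeds from arbitrary initial points, with a bound on the number of gradient evaluations that does not depend on $n$.

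**Key Words:** Global optimization, generalized descent, double-well functions, inversion, Neumann system.

## 1. Introduction

Let $f$ be a smooth function on $\mathbb R^n$, $n\ge2$, with global minimum $f^*$. Griewank (Ref. 1) proposed to look for low values of $f$ along the solutions of

$$x''=-e\,(I-x'x'^T)\nabla f(x)/[f(x)-c],\qquad \|x'\|=1,\quad f(x_0)>c, \tag{1}$$

where $c$ is the *target level* and $e>0$ the *sensitivity*. Such a trajectory cannot come to rest at a local minimum above $c$, but it may orbit there forever or bypass the target. The convergence theorem of Ref. 1 covers homogeneous functions and, for $c=f^*$, their products with a weak radial ripple. It guarantees convergence only for trajectories that are already approaching the minimizer.

We ask whether there is a natural class of functions with a deep false well on which the method succeeds however it is started. We show that there is, namely

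$$f(x)=\|x\|^4+x^TQx+2b^Tx, \tag{2}$$

with arbitrary symmetric $Q$ and arbitrary $b$. Up to translation, scaling, and a constant, this class contains the source localization objectives $\sum_i(\|x-a_i\|^2-d_i^2)^2$ of Beck, Stoica, and Li (Ref. 2). A function (2) can have a local minimizer that is not global. We then call it a *tilted double well*. Xia, Sheu, Fang, and Xing (Ref. 3) showed that there is at most one such minimizer. Wang, Song, and Xia (Ref. 4) showed that no stationary value lies strictly between its value $\hat f$ and $f^*$.

Conservative searches have been taken up again by De Luca and Silverstein (Ref. 5) under the name of energy conserving descent. In the form studied by Sun, Wang, Hayden, and Blanchet (Ref. 6), that method follows the curves (1) with $e=1/2$. Ref. 6 is the closest analysis known to us. It gives hitting times on double wells in one variable, with $c<f^*$ and random reversals of direction. Our results need no randomization and hold in every dimension $n\ge2$.

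For the related cubic regularization and trust region problems, Carmon and Duchi (Ref. 7) and Beck and Vaisbourd (Ref. 8) proved that gradient methods find the global minimum from suitably chosen initial points. A downhill path cannot do so from all initial points. When $Q$ and $b$ are available, Krylov methods solve such problems at optimal rates (Ref. 9), and we do not claim to improve on these rates. What is new here is that the initial point is arbitrary, and may be the bottom of the false well.

The proofs use the classical representation of points by null vectors. It turns (1) into a version of the Neumann system, whose integrals are described by Moser (Ref. 10); see also Braden (Ref. 11). Our recursion is the discrete Neumann system of Moser and Veselov (Ref. 12), which Jovanović (Ref. 13) carried over to null cones for diagonal matrices. We claim no novelty for the integrability of these systems. The convergence bounds come from the case where the matrix has a pair of nonreal eigenvalues.

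## 2. Motivation: Trajectories under Inversion

We write

$$F=f-c,\qquad T=\{x\in\mathbb R^n \mid f(x)\le c\}.$$

The solutions of (1) are the geodesics of the metric $F^{-2e}\|dx\|^2$ on $\{F>0\}$, which is the variational principle of Ref. 1. Except in Section 5, we assume that $e=1/2$ and that $f$ is given by (2). A dot denotes differentiation with respect to the metric length $s=\int F^{-1/2}dt$. Then (1) reads

$$\dot x=Fp,\qquad \dot p=-\nabla F/(2F),\qquad F\|p\|^2=1. \tag{3}$$

**Continuation through Infinity.** The inversion $x=a+y/\|y\|^2$ transforms $\|dx\|^2/F$ into $\|dy\|^2/\tilde F$, where

$$\tilde F(y)=\|y\|^4F(a+y/\|y\|^2).$$

This is a polynomial with $\tilde F(0)=1$. Hence the metric extends smoothly to $x=\infty$, and a trajectory that diverges has a unique continuation that returns. We always continue trajectories in this way. The initial pairs $(x_0,x_0')$ concerned form a set of dimension at most $n$ in a manifold of dimension $2n-1$, so almost all trajectories stay in $\mathbb R^n$.

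**A Double Well as an Inverted Quadratic.** Let $a$ be a stationary point and $M=Q+2\|a\|^2I$. Then $Ma=-b$ and

$$f(x)-f(a)=(x-a)^TM(x-a)+(\|x\|^2-\|a\|^2)^2. \tag{4}$$

For $c=f(a)$, inversion about $a$ therefore gives

$$\tilde F(y)=y^TMy+(1+2a^Ty)^2. \tag{5}$$

As a function of $x$, this is a tunneling function of Levy and Montalvo (Ref. 14). As a function of $y$, it is a quadratic. If $a$ is the only global minimizer, the quadratic is positive, so its target is unattainable. Ref. 1 shows that trajectories with $e=1/2$ diverge from a positive definite quadratic with unattainable target. But divergence of $y$ means convergence of $x$ to $a$. The next two sections extend this observation to all $c\ge f^*$.

**Attainment of the Target.** We say that a trajectory *attains the target* if the infimum of $f$ along it equals $c$. Otherwise, we call it *trapped*.

If $c$ is not a stationary value, attainment means arrival after finite length. Indeed, $\phi(t)=f(x(t))$ satisfies

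$$\phi''=x'^T\nabla^2f\,x'-e(\|\nabla f\|^2-\phi'^2)/(\phi-c).$$

Thus $\phi$ has no local minima close to $c$, and it eventually decreases to $c$. The gradient is then bounded away from zero and the Hessian is bounded. Under these conditions, Theorem 3.1 of Ref. 1 states that the trajectory has finite length and ends on $f^{-1}(c)$.

## 3. Mathematical Properties of the Lifted Equation

On the space of triples $u=(u_0,u_1,u_2)\in\mathbb R\times\mathbb R^n\times\mathbb R$, we use the bilinear form

$$\langle u,v\rangle=u_0v_2+u_2v_0-2u_1^Tv_1,$$

which has signature $(1,n+1)$. A vector is *timelike*, *null*, or *spacelike* according as $\langle u,u\rangle$ is positive, zero, or negative. Put

$$X(x)=(1,x,\|x\|^2),\qquad X(\infty)=(0,0,1),$$

so that $\langle X(x),X(y)\rangle=\|x-y\|^2$. The positive multiples of these vectors form one half $\mathcal C$ of the null cone. Two nonproportional elements of $\mathcal C$ have a positive product.

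The linear map

$$Au=\bigl(u_2,\;-\tfrac12(Qu_1+u_0b),\;b^Tu_1-cu_0\bigr)$$

is self-adjoint for this form. Substitution gives $\langle AX(\infty),X(\infty)\rangle=1$ and

$$\langle AX(x),X(y)\rangle=F(x)+\tfrac12\nabla f(x)^T(y-x)+\|x\|^2\|y-x\|^2. \tag{6}$$

At a stationary point $a$, we have $f(a)=b^Ta-\|a\|^4$ and

$$AX(a)=\|a\|^2X(a)+F(a)X(\infty). \tag{7}$$

The lift $\xi=X(x)/\sqrt{F(x)}$ identifies $\{F>0\}\cup\{\infty\}$ with

$$N=\{\xi\in\mathcal C\mid\langle A\xi,\xi\rangle=1\}.$$

A trapped trajectory stays in a compact part of $N$. It therefore exists for all $s\ge0$, with $\xi$ and $\dot\xi$ bounded.

**Lemma 3.1.** Along any trajectory, there is a real function $\beta(s)$ such that

$$\ddot\xi=2A\xi+\beta\xi. \tag{8}$$

Moreover, for every resolvent $Z=(A-\tau I)^{-1}$, the following quantity is constant:

$$\Phi(\tau)=\langle Z\xi,\xi\rangle\langle Z\dot\xi,\dot\xi\rangle-\langle Z\xi,\dot\xi\rangle^2. \tag{9}$$

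**Proof.** We have $-\frac12\langle d\xi,d\xi\rangle=\|dx\|^2/F$. Hence $\xi$ is a geodesic of $N$, and $\ddot\xi$ lies in the normal space, which is spanned by $A\xi$ and $\xi$. The coefficient of $A\xi$ is $\langle\ddot\xi,\xi\rangle=-\langle\dot\xi,\dot\xi\rangle=2$. This proves (8). Next,

$$\dot\Phi=2\langle Z\xi,\xi\rangle\langle\dot\xi,Z\ddot\xi\rangle-2\langle Z\xi,\dot\xi\rangle\langle\xi,Z\ddot\xi\rangle .$$

This vanishes because $Z\ddot\xi=2\xi+(2\tau+\beta)Z\xi$ and $\langle\xi,\xi\rangle=\langle\xi,\dot\xi\rangle=0$. ∎

**Lemma 3.2.** If $T$ is contractible, $A$ has no timelike eigenvector. If, in addition, $c$ is not a stationary value, $A$ has a nonreal eigenvalue.

**Proof.** Let $w$ be a real eigenvector with $\langle w,w\rangle=1$. The isometry $v\mapsto2\langle v,w\rangle w-v$ commutes with $A$, preserves $\mathcal C$, and fixes no ray of $\mathcal C$. Since $T$ corresponds to the rays on which $\langle Av,v\rangle\le0$, we obtain a continuous map of $T$ into itself without fixed points. But $T$ is compact and semialgebraic, hence triangulable. By the Lefschetz fixed point theorem, it is not contractible.

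Now suppose that all eigenvalues are real. The orthogonal complement of a spacelike eigenvector is invariant and again has exactly one positive direction. Passing to such complements repeatedly, we find a timelike or a null eigenvector. The former has been excluded. The latter is a multiple of some $X(x)$ with $x\neq\infty$, and (6) then gives $F(x)=0$ and $\nabla f(x)=0$. ∎

**Secular Equation.** If $\lambda$ is an eigenvalue of $A$ and $Q+2\lambda I$ is invertible, the definition of $A$ shows that the eigenvector is a multiple of $(1,z,\lambda)$, where

$$z=-(Q+2\lambda I)^{-1}b,\qquad \lambda^2=b^Tz-c. \tag{10}$$

We fix a number $\nu>0$ with

$$\nu\ge\|Q\|,\qquad \nu^3>\|b\|^2+\nu|c|. \tag{11}$$

All eigenvalues of $A$ satisfy $|\lambda|<\nu$, since otherwise (10) would give $\nu^2\le\|b\|^2/\nu+|c|$.

**Lemma 3.3.** *Phase Function.* Let $\lambda$ be an eigenvalue of $A$ with $\omega=\operatorname{Im}\lambda>0$. Its eigenvector $w$ can be scaled so that $\zeta=\langle w,\cdot\rangle$ has no zero on $\mathcal C$ and $\Theta=\arg\zeta$ lies in $[0,\pi/2]$ there. Furthermore, for $\xi,\eta\in\mathcal C$ and $\mu\ge0$,

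$$|\zeta(\xi)\zeta(\eta)|\,\sin^2(\Theta(\xi)-\Theta(\eta))\le2\langle\xi,\eta\rangle, \tag{12}$$

$$\langle(A+\mu I)\xi,\eta\rangle\le2(\nu+\mu)\,|\zeta(\xi)\zeta(\eta)|. \tag{13}$$

**Comments on Lemma 3.3.** The phase $\Theta$ takes the place of a descent function. We shall see that it has at most one turning point along a trajectory, although $f$ may rise and fall many times.

**Proof.** Extend the form bilinearly to complex vectors and write $w=u+iv$. Since $\lambda\ne\bar\lambda$, we have $\langle w,\bar w\rangle=0$. The form does not vanish identically on any real plane, so $\langle w,w\rangle\ne0$. We scale $w$ so that $\langle w,w\rangle=2i$. Then $u$ and $v$ are null, $\langle u,v\rangle=1$, and after a change of sign both lie in $\mathcal C$. Hence $\zeta=\zeta_1+i\zeta_2$ has $\zeta_1,\zeta_2\ge0$ on $\mathcal C$, and these do not vanish together.

The orthogonal complement of $u$ and $v$ is invariant under $A$, and $-\langle\cdot,\cdot\rangle$ is a Euclidean product $(\cdot,\cdot)$ on it. Denoting components in this complement by $\perp$, we have for all vectors

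$$\langle\xi,\eta\rangle=\operatorname{Im}[\zeta(\xi)\zeta(\eta)]-(\xi^\perp,\eta^\perp).$$

On $\mathcal C$, this gives $|\xi^\perp|^2=2\zeta_1\zeta_2\le|\zeta|^2$. Inequality (13) follows, because $A+\mu I$ multiplies $\zeta$ by $\lambda+\mu$ and is symmetric on the complement, with norm at most $\nu+\mu$.

For (12), put $U=\zeta_1(\xi)\zeta_2(\eta)$ and $V=\zeta_2(\xi)\zeta_1(\eta)$. The Cauchy–Schwarz inequality gives $\langle\xi,\eta\rangle\ge(\sqrt U-\sqrt V)^2$. Hence

$$(U-V)^2\le2(U+V)\langle\xi,\eta\rangle\le2|\zeta(\xi)\zeta(\eta)|\,\langle\xi,\eta\rangle .$$

Since $U-V=|\zeta(\xi)\zeta(\eta)|\sin(\Theta(\eta)-\Theta(\xi))$, this is (12). ∎

## 4. Convergence from Arbitrary Initial Points

**Theorem 4.1.** *Global Convergence.* Let $f$ be given by (2), and let $e=1/2$ and $c\ge f^*$. For trajectories continued through infinity, the following statements hold.

(i) If $T$ is contractible, every trajectory attains the target.

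(ii) In all cases, and for every initial point $x_0$, the initial directions of trapped trajectories lie in the zero set of a nonzero quadratic form. In particular, they have measure zero.

(iii) If $c=f^*$ and the global minimizer $x^*$ is unique, every trajectory converges to $x^*$.

**Comments on Theorem 4.1.** Suppose that $x^*$ is unique and that $c$ lies below all other stationary values. Then the flow of steepest descent contracts $T$ to $x^*$, so (i) applies. For a tilted double well, this covers all $c\in[f^*,\hat f)$, by Ref. 4 or by Lemma 6.1 below. There is no condition on the depth of the false well or on the conditioning of $Q$.

**Proof.** (i) Suppose that a trajectory is trapped. For a fixed vector $v$, Eq. (8) gives

$$\frac d{ds}\bigl[\langle\dot\xi,v\rangle\xi-\langle\xi,v\rangle\dot\xi\bigr]=2\bigl[\langle\xi,Av\rangle\xi-\langle\xi,v\rangle A\xi\bigr]. \tag{14}$$

Let $\mathsf m$ be a weak limit of the time averages of $(\xi,\dot\xi)$ over intervals $[0,s_k]$ with $s_k\to\infty$. This probability measure has compact support and is invariant under the flow. Its support therefore contains an arc of a trajectory. Define

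$$Sv=\int\langle\xi,v\rangle\,\xi\,d\mathsf m .$$

The bracket on the left of (14) is bounded, so averaging yields $SA=AS$.

Let $K$ be the closed convex cone generated by $\mathcal C$, and let $0\ne v\in K$. Then $\langle\xi,v\rangle\ge0$ on $N$, with equality for at most one $\xi$. Hence $Sv\in K$ and

$$\langle Sv,Sv\rangle=\iint\langle\xi,v\rangle\langle\eta,v\rangle\langle\xi,\eta\rangle\,d\mathsf m\,d\mathsf m>0 .$$

Thus $S$ maps $K\setminus\{0\}$ into the interior of $K$. By the Perron–Frobenius theorem for cones (Ref. 15, Chapter 1), such a map has a simple eigenvalue with an eigenvector $w_0$ in the interior of $K$. Since $A$ commutes with $S$, the timelike vector $w_0$ is an eigenvector of $A$. By Lemma 3.2, $T$ is not contractible.

(ii) We may assume that some trajectory is trapped, so that $w_0$ exists. Normalize it and complete it to an orthogonal eigenbasis $w_0,\dots,w_{n+1}$. Let the eigenvalues be $\lambda_j$, and let $\langle w_j,w_j\rangle=-1$ for $j\ge1$.

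In the corresponding coordinates, the ratios $h_j=\xi_j/\xi_0$, $j\geq1$, form a unit vector $h$. Put $\Lambda=\max_{j\ge1}\lambda_j$ and $d_j=\Lambda-\lambda_j$. Then $N$ corresponds to the part of the unit sphere where

$$\sum_{j\ge1}d_jh_j^2>d_0. \tag{15}$$

Let $E$ and $E'$ consist of the indices $j\ge1$ with $d_j=0$ and $d_j>0$, respectively. Since $T$ is nonempty, $d_0\ge0$. Since $N$ is nonempty, so is $E'$.

Put $m_{ij}=\xi_i\dot\xi_j-\xi_j\dot\xi_i$. For $i\in E$, Eq. (8) gives $\dot m_{0i}=2d_0\xi_0\xi_i$. As $m_{0i}=\xi_0^2\dot h_i$, we obtain

$$\frac d{ds}(h_im_{0i})=m_{0i}^2/\xi_0^2+2d_0\xi_i^2. \tag{16}$$

On a trapped trajectory, the right side is integrable over $[0,\infty)$. Hence it tends to zero along some sequence of times, simultaneously for all $i\in E$.

If $d_0=0$, then $m_{0i}$ is constant and must vanish. If $h_i=0$ initially for some $i\in E$, then $h_im_{0i}$ starts at zero, is nondecreasing, and tends to zero along the sequence. Again $m_{0i}$ must vanish, by (16). In both cases, the initial direction satisfies $\dot h_i=0$. This is a nontrivial linear condition, because (15) excludes $h_i=\pm1$.

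It remains to treat the case where $d_0>0$ and the $h_i$, $i\in E$, are initially nonzero. By Lagrange's identity, the coefficient of $(\Lambda-\tau)^{-1}$ in the partial fraction expansion of (9) is

$$\mathcal I=\sum_{i\in E}\Bigl[m_{0i}^2/d_0-\sum_{j\in E'}m_{ij}^2/d_j\Bigr].$$

This quantity is constant. On a trapped trajectory, $\xi_i$ and $\dot\xi_i$ tend to zero along the above sequence for all $i\in E$, so $\mathcal I=0$.

Now $\mathcal I$ is a quadratic form in the initial direction, and we must show that it is not identically zero. Write $h=(u\cos\gamma,\,v\sin\gamma)$ with unit vectors $u\in\mathbb R^E$ and $v\in\mathbb R^{E'}$. Here $\sin\gamma\cos\gamma\ne0$. If $E'$ has at least two elements, varying $v$ alone gives $\mathcal I<0$. If $E'=\{j\}$, varying $\gamma$ alone gives

$$\mathcal I=\xi_0^4\dot\gamma^2\bigl(\sin^2\gamma/d_0-1/d_j\bigr),$$

which is positive by (15).

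(iii) Invert about $x^*$. The quadratic (5) is positive everywhere, so

$$\tilde F=\alpha+(y-y_0)^TH(y-y_0),$$

with $\alpha>0$ and $H$ positive semidefinite. Since $\|\dot y\|^2=\tilde F$ grows at most quadratically, $y(s)$ exists for all $s\ge0$. Put $J=(y-y_0)^T\dot y/\tilde F$. By (3),

$$\dot J=\alpha/\tilde F,\qquad \frac d{ds}\|y-y_0\|^2=2J\tilde F .$$

If $J$ were never positive, $y$ would be bounded and $\dot J$ would be bounded away from zero, which is absurd. Hence $J$ eventually exceeds a positive constant. It follows that $\|y\|\to\infty$, that is, $x\to x^*$. ∎

## 5. Necessity of the Sensitivity and of the Quartic Term

We now allow any $e>0$ and consider the functions

$$f(x)=\psi(\|x\|^2)+q(x), \tag{17}$$

where $q$ is a polynomial of degree at most two. We assume that $f\in C^2(\mathbb R^n)$, that $\psi$ is infinitely differentiable with $\psi''>0$ on $(0,\infty)$, and that $\psi(t)/t\to\infty$ as $t\to\infty$. Cubic regularization, $\psi(t)=t^{3/2}$, is an example.

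**Theorem 5.1.** *Failure in All Other Cases.* Let such a $\psi$ be given.

(i) If $e\ne1/2$ and $n\ge3$, there are $q$ and $c$ for which $T$ is a convex body and a nonempty open set of initial pairs fails to attain the target.

(ii) If $e=1/2$, $n\ge2$, and $\psi$ is not a quadratic polynomial, there are $q$ and $c$ for which $T$ is a convex body and (1) has a closed trajectory.

**Comments on Theorem 5.1.** For $n\ge3$, Theorems 4.1 and 5.1 together give a characterization. Require that, for all $q$ and all $c$ with contractible $T$, almost all trajectories attain the target and none is closed. This holds if and only if $e=1/2$ and $\psi$ is quadratic. Part (ii) does not assert failure on a set of positive measure.

**Proof.** By rescaling $x$ and $f$, we may move any chosen $t_0>0$ to $1$ and assume that $\psi''(1)=1/2$. For $P>0$, put

$$F_0=\psi(\|x\|^2)-\psi(1)-\psi'(1)(\|x\|^2-1)+P(x_2^2+\dots+x_n^2),$$

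$$F=F_0+\tfrac14\alpha_+(1+x_1)^2+\tfrac14\alpha_-(1-x_1)^2 .$$

Then $F=f-c$ for a function of the form (17). The function $F_0$ grows superquadratically and is positive except at the nondegenerate minimizers $x^\pm=(\pm1,0,\dots,0)$.

For small $\alpha_\pm$, the set $T$ therefore lies in two small balls about $x^\pm$. On these balls $F$ is strongly convex, with minimal values $\alpha_\pm+O(\alpha_\pm^2)$. Thus $T$ is a convex body whenever $\alpha_+\alpha_-<0$.

(i) By rotational symmetry, $L=(x_2x_3'-x_3x_2')/F^e$ is constant along trajectories. We have

$$|L|\le\ell(x):=(x_2^2+x_3^2)^{1/2}/F^e.$$

First let $\alpha_\pm=0$. For small $r$, the maximum of $\ell$ on the sphere $\|x-x^+\|=r$ is of exact order $r^{1-2e}$, and so is its value at $(1,r,0,\dots,0)$. Since $e\ne1/2$, there are small radii $r_1\neq r_2$ such that the value of $\ell$ at $x_0=(1,r_1,0,\dots,0)$ exceeds its maximum on the sphere of radius $r_2$. This inequality persists for small $\alpha_\pm$.

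A trajectory that starts near $x_0$, nearly parallel to the third axis, has $|L|$ close to $\ell(x_0)$. It can never reach that sphere. We choose opposite signs for $\alpha_\pm$ so that $T$ lies on the other side of the sphere.

(ii) We may assume that $\psi'''(1)\ne0$. Trajectories that start tangent to the $(x_1,x_2)$-plane stay in it, and we identify this plane with $\mathbb C$. The conformal substitution $x=(1+y)/(1-y)$ replaces $F$ by $\tilde F=|1-y|^4F/4$. We have

$$\|x\|^2-1=4y_1/|1-y|^2=4y_1+8y_1^2+O(|y|^3),\qquad x_2=2y_2/|1-y|^2.$$

Therefore

$$\tilde F_0=y_1^2+Py_2^2+k_3y_1^3+k_4y_1^4+O(|y|^5),$$

where $k_3=\frac83\psi'''(1)\ne0$, and neither $k_3$ nor $k_4$ depends on $P$.

We look for a closed trajectory $y=\varepsilon\exp(u(\theta)+i\theta)$, where $u$ is $2\pi$-periodic with mean zero. We treat $\alpha_+=4a\varepsilon^2$ as a further unknown. With $g=\cos^2\theta+P\sin^2\theta$, the function $W=\tilde F/|y|^2$ has the expansion

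$$W=g+\varepsilon k_3\exp(u)\cos^3\theta+\varepsilon^2k_4\exp(2u)\cos^4\theta+a\exp(-2u)+O(|\varepsilon|^3+|a\varepsilon|+|\alpha_-|).$$

It is smooth in $(u,\theta,\varepsilon,a,\alpha_-)$, also at $\varepsilon=0$. The metric length of the curve is $\oint W^{-1/2}\sqrt{1+u'^2}\,d\theta$, where primes now refer to $\theta$. Its Euler equation is

$$\Bigl(\frac{W^{-1/2}u'}{\sqrt{1+u'^2}}\Bigr)'+\tfrac12W^{-3/2}W_u\sqrt{1+u'^2}=0. \tag{18}$$

This equation holds when $u$, $a$, $\varepsilon$, and $\alpha_-$ all vanish. Its derivative there with respect to $(u,a)$ is

$$(u,a)\mapsto(g^{-1/2}u')'-ag^{-3/2}.$$

This is an isomorphism from pairs of a periodic $C^2$ function of mean zero and a real number onto the periodic continuous functions. The implicit function theorem yields a solution $(u,a)$ that depends smoothly on $(\varepsilon,\alpha_-)$.

For $\alpha_-=0$, write $u=\varepsilon u_1+O(\varepsilon^2)$ and $a=\varepsilon a_1+\varepsilon^2a_2+O(\varepsilon^3)$. The first-order terms of (18) give

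$$a_1=0,\qquad u_1'=-\tfrac12k_3g^{1/2}G,\qquad G(\theta)=\int_0^\theta g^{-3/2}\cos^3 .$$

Here we used that $G$ is periodic and odd. Next, we integrate (18) over a period, collect the second-order terms, and integrate the term containing $u_1$ by parts. This gives

$$2a_2\oint g^{-3/2}=2k_4\oint g^{-3/2}\cos^4\theta+k_3^2\oint\bigl(\tfrac12g^{1/2}G^2-\tfrac32g^{-5/2}\cos^6\theta\bigr). \tag{19}$$

For $P=1$, we have $G=\frac34\sin\theta+\frac1{12}\sin3\theta$, and the right side of (19) equals

$$\tfrac{3\pi}2\bigl(k_4-\tfrac{47}{108}k_3^2\bigr).$$

As $P\to0$, the integrands on the right stay bounded and $G\to\arcsin(\sin\theta)$. The right side then tends to

$$8\bigl(k_4-\tfrac{20-\pi^2}{16}k_3^2\bigr).$$

Since $k_3\ne0$, these two numbers cannot both vanish. Hence $a_2\ne0$ for some $P>0$.

Fix this $P$ and a small $\varepsilon>0$, so that $a\ne0$. Then choose $\alpha_-$ of the opposite sign and so small that $a$ keeps its sign. We obtain a closed trajectory with $\alpha_+\alpha_-<0$. ∎

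## 6. Length of the Trajectories

We return to (2) and $e=1/2$. The stepsize rule of Ref. 1 limits each step to a fixed multiple of $\sqrt F$, so the metric length $s$ is a natural measure of work.

**Theorem 6.1.** *Uniform Length Bound.* Suppose that $A$ has an eigenvalue with imaginary part $\omega>0$. This is the case if $T$ is contractible and $c$ is not a stationary value. Let $\nu$ satisfy (11), and put $\kappa=\nu/\omega>1$. Then every trajectory has metric length

$$\int(f-c)^{-1/2}\,dt\le\bigl(4+\sqrt{\pi\log\kappa}\bigr)/\sqrt\omega .$$

**Proof.** By (8), the function $\zeta=\zeta(\xi(s))$ satisfies $\ddot\zeta=(2\lambda+\beta)\zeta$. Therefore

$$J=\operatorname{Im}(\bar\zeta\dot\zeta)=|\zeta|^2\dot\Theta$$

satisfies $\dot J=2\omega|\zeta|^2$.

Inequality (13), with $\eta=\xi$ and $\mu=0$, gives $2|\zeta|^2\ge1/\nu$. Since $\langle\xi(s),\xi(s+h)\rangle=h^2+O(h^3)$, inequality (12) gives $J^2\le2|\zeta|^2$. Hence

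$$\dot J\ge\omega\max(1/\nu,\,J^2).$$

Each of the ranges $0\le J\le\sqrt\omega/\nu$ and $J\ge1/\sqrt\omega$ thus accounts for a length of at most $1/\sqrt\omega$. By the Cauchy–Schwarz inequality, the square of the length spent between them is at most

$$\int\frac J{\dot J}\,ds\int\frac{\dot J}J\,ds\le\frac{\log\kappa}{2\omega}\int\dot\Theta\,ds\le\frac{\pi\log\kappa}{4\omega}.$$

The same estimates apply for $J\le0$. Adding the six contributions proves the bound. ∎

The next lemma expresses $\omega$ and $\nu$ through the natural data of a double well.

**Lemma 6.1.** Let $f$ have a local minimizer $\hat x$ with value $\hat f>f^*$. Then the global minimizer $x^*$ is unique. For $f^*<c<\hat f$, put

$$R=\|x^*\|,\qquad\Delta=\min(c-f^*,\,\hat f-c).$$

Then $c$ is not a stationary value, and $A$ has an eigenvalue with imaginary part

$$\omega\ge\Delta/(8R^2). \tag{20}$$

Moreover, every $\nu\ge3\|Q\|$ satisfies (11).

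**Proof.** We may assume that $Q=\operatorname{diag}(q_j)$, with $q_1$ smallest. Put $\hat\lambda=\|\hat x\|^2$ and $d_j=\hat\lambda+q_j/2$, so that $b_j=-2d_j\hat x_j$. Since $\hat x$ is not a global minimizer, (4) gives $d_1<0$.

The matrix $\frac14\nabla^2f(\hat x)=\operatorname{diag}(d_j)+2\hat x\hat x^T$ is positive semidefinite, so $\hat x_1\ne0$. Testing it on a vector orthogonal to $\hat x$ in the coordinates $1$ and $j$ gives $d_1\hat x_j^2+d_j\hat x_1^2\ge0$. Hence $d_j>0$ whenever $j>1$ and $\hat x_j\ne0$. In particular, $b_j\ne0$ exactly when $\hat x_j\neq0$. All sums below run over these indices.

Define

$$\Psi(\lambda)=\sum b_j^2/|q_j+2\lambda|^2-\operatorname{Re}\lambda .$$

Then $\Psi(\hat\lambda)=0$. The principal minor of the above matrix for our indices is $(1+2\sum\hat x_j^2/d_j)\prod d_j$. It is nonnegative, while $\prod d_j<0$. Thus the derivative of $\Psi$ along the real axis satisfies

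$$\Psi'(\hat\lambda)=-1-2\sum\hat x_j^2/d_j\ge0 .$$

To the right of the pole $\lambda_\circ=-q_1/2>\hat\lambda$, the function $\Psi$ decreases from $+\infty$ to $-\infty$, so it has a zero $\lambda^*$. The point $x^*=-(Q+2\lambda^*I)^{-1}b$ is stationary, with $R^2=\lambda^*$. By (4), it is the unique global minimizer.

*Distance of $\lambda$ from $\hat\lambda$ and $\lambda^*$.* Suppose that $\lambda$ is an eigenvalue with $\omega>0$. The imaginary part of (10) gives $\Psi(\lambda)=0$, that is, $\sum|z_j|^2=\operatorname{Re}\lambda$. Taking the product of (7) with $w=(1,z,\lambda)$, we find

$$\langle w,X(\hat x)\rangle=\frac{\hat f-c}{\lambda-\hat\lambda},\qquad\langle w,X(x^*)\rangle=\frac{c-f^*}{\lambda^*-\lambda}.$$

By Lemma 3.3, these two numbers enclose an angle of at most $\pi/2$. This means that $\lambda$ lies in the closed disc with diameter $[\hat\lambda,\lambda^*]$. In particular, $\hat\lambda<\operatorname{Re}\lambda<\lambda^*$ and $|\lambda|\le R^2$. Since $\langle w,X(a)\rangle=\|a\|^2-2z^Ta+\lambda$, both numbers have modulus at most $4R^2$. Thus

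$$\min(|\lambda-\hat\lambda|,\,|\lambda-\lambda^*|)\ge\Delta/(4R^2). \tag{21}$$

*Distance of $\lambda$ from the real axis.* First let $\operatorname{Re}\lambda\ge\lambda_\circ$. If $|\lambda-\lambda_\circ|<\lambda^*-\lambda_\circ$, then $\lambda$ is closer than $\lambda^*$ to every pole. This gives $\Psi(\lambda)>\Psi(\lambda^*)=0$, which is false. Therefore

$$\omega^2\ge(\lambda^*-\lambda_\circ)^2-(\operatorname{Re}\lambda-\lambda_\circ)^2\ge(\lambda^*-\operatorname{Re}\lambda)^2,$$

and $|\lambda-\lambda^*|\le\sqrt2\,\omega$.

Now let $\operatorname{Re}\lambda<\lambda_\circ$, and put $t=\operatorname{Re}\lambda-\hat\lambda\in(0,|d_1|)$. Then

$$0\ge\Psi(\lambda)-\Psi(\hat\lambda)-t\Psi'(\hat\lambda)=\sum\hat x_j^2\,\frac{3t^2-\omega^2+2(t^2+\omega^2)\,t/d_j}{(d_j+t)^2+\omega^2}.$$

Since $t/d_j>-1$, each numerator exceeds $t^2-3\omega^2$. Hence $t^2\le3\omega^2$ and $|\lambda-\hat\lambda|\le2\omega$. In both cases, (21) implies (20).

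*Existence of $\lambda$.* The set of $c\in(f^*,\hat f)$ for which $A$ has a nonreal eigenvalue is open. By (20), it is also closed in this interval. A polynomial has finitely many stationary values, so Lemma 3.2 shows that the set contains all $c$ close to $f^*$. It is therefore the whole interval.

A stationary point at level $c$ would, by (7), give an eigenvector in $\mathcal C$ with a real eigenvalue. The functional $\zeta$ would vanish on it, contrary to Lemma 3.3.

*Choice of $\nu$.* Put $L=\|Q\|$. From $\hat\lambda<L/2$, we get $\|b\|^2\le2L^3$. From $(2R^2-L)R\le\|b\|$, we get $R^2\le2L$. The formula $f(a)=b^Ta-\|a\|^4$, applied at $\hat x$ and $x^*$, now gives $|c|\le6L^2$. Hence (11) holds for $\nu\ge3L$. ∎

## 7. Numerical Treatment

An approximate integration of (1) need not preserve the behavior of $\Theta$. The following recursion preserves it exactly. In this section, subscripts denote iterates.

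**The Recursion.** Let $\nu$ satisfy (11), and choose any $x_0,x_1\notin T$. For $k=1,2,\dots$, compute

$$\mu_k=2\nu+\|x_k\|^2,\qquad z_k=x_k-\frac{\nabla f(x_k)}{4\mu_k},\qquad\rho_k=\frac{f(x_k)-c}{\mu_k}-\|z_k-x_k\|^2 .$$

If $f(x_k)\le c$, return $x_k$. Otherwise, if $\rho_k\le0$, return $z_k$. In the remaining case, set

$$x_{k+1}=z_k+\rho_k\,\frac{z_k-x_{k-1}}{\|z_k-x_{k-1}\|^2}. \tag{22}$$

We read (22) as $x_{k+1}=\infty$ if $x_{k-1}=z_k$, and as $x_{k+1}=z_k$ if $x_{k-1}=\infty$. If $x_k=\infty$, we use $z_k=0$ and $\rho_k=2\nu$. Each step needs one evaluation of $f$ and $\nabla f$.

To see the relation with (1), let $\nu$ be large and $\|z_k-x_{k-1}\|^2=\rho_k$. The steps then have squared length about $F/\mu_k$, and the second difference is $-\nabla f/(2\mu_k)$. This is the curvature prescribed by (1) for $e=1/2$. The next theorem does not rely on this approximation.

**Theorem 7.1.** *Finite Termination.* Under the assumptions of Theorem 6.1, and for all $x_0,x_1\notin T$, the recursion returns a point of $T$ at a step

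$$k\le4+7\sqrt{\kappa\log(11\kappa)}.$$

For a tilted double well with $f^*<c<\hat f$ and $\nu=3\|Q\|$, we have $\kappa\le24\|Q\|R^2/\Delta$.

**Comments on Theorem 7.1.** Up to the logarithm, the bound has the form that is familiar from accelerated methods for smooth convex functions. It depends neither on $n$ nor on the initial points.

**Proof.** For $\mu\ge\nu$, we have

$$\langle(A+\mu I)u,u\rangle=(u_2+\mu u_0)^2-\bigl[u_1^T(2\mu I-Q)u_1-2u_0b^Tu_1+(\mu^2+c)u_0^2\bigr].$$

The bracket is positive semidefinite by (11), and $u_2+\mu u_0>0$ on $\mathcal C$. The Cauchy–Schwarz inequality for the bracket therefore gives

$$\langle(A+\mu I)X(x),X(y)\rangle>0\qquad\text{for all }x,y\notin T, \tag{23}$$

where $x$ or $y$ may be $\infty$.

Put $B=A+2\nu I$. By (6), $BX(x_k)$ is a positive multiple of $X(z_k)+\rho_kX(\infty)$. This also holds for $x_k=\infty$. Hence both $\langle BX(x_k),X(z_k)\rangle$ and $\langle BX(x_k),BX(x_k)\rangle$ have the sign of $\rho_k$. If $x_k\notin T$ and $\rho_k\le0$, then (23) shows that $z_k\in T$. So any returned point lies in $T$.

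*Lifted recursion.* Suppose that no point has been returned in steps $1,\dots,m$. Put $\xi_0=X(x_0)$ and $\xi_1=X(x_1)$. For $1\le k<m$, define

$$\xi_{k+1}=-\xi_{k-1}+\beta_kB\xi_k,\qquad\beta_k=2\langle B\xi_k,\xi_{k-1}\rangle/\langle B\xi_k,B\xi_k\rangle. \tag{24}$$

By induction, $B\xi_k$ is timelike and $\beta_k>0$, and comparison of the first two components with (22) shows that $\xi_{k+1}$ is a positive multiple of $X(x_{k+1})$.

By (24), the number $\mathcal E=\langle B\xi_k,\xi_{k+1}\rangle$ does not depend on $k$. By (23) with $\mu=\nu$, we have $\mathcal E>\nu\langle\xi_k,\xi_{k+1}\rangle\ge0$.

*Monotonicity of the phase.* For $0\le k<m$, put

$$\zeta_k=\zeta(\xi_k),\qquad\varphi_k=\Theta(\xi_{k+1})-\Theta(\xi_k),\qquad J_k=|\zeta_k\zeta_{k+1}|\sin\varphi_k .$$

Let $\vartheta=\arg(\lambda+2\nu)$. Since $|\lambda|<\nu$, we have $0<\vartheta<\pi/6$ and $\sin\vartheta\ge1/(3\kappa)$. Equation (24) gives

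$$\zeta_{k+1}+\zeta_{k-1}=\beta_k(\lambda+2\nu)\zeta_k. \tag{25}$$

Consequently,

$$|\zeta_{k+1}|\sin(\varphi_k-\vartheta)=|\zeta_{k-1}|\sin(\varphi_{k-1}+\vartheta).$$

As all $|\varphi_k|\le\pi/2$, the inequality $\varphi_{k-1}\ge-\vartheta$ implies $\varphi_k\ge\vartheta$. The sequence $\varphi_0,\dots,\varphi_{m-1}$ thus consists of an initial run with $\varphi_k<-\vartheta$, at most one further term, and a final run with $\varphi_k\ge\vartheta$.

*Length of a run.* On the final run, (12) and (13) yield

$$\mathcal E\sin\vartheta/(6\nu)\le J_k\le2\mathcal E/(\nu\sin\vartheta).$$

The ratio of these bounds is at most $108\kappa^2$. All $\zeta_k$ lie in one quadrant, so $|\zeta_{k+1}+\zeta_{k-1}|\ge|\zeta_{k+1}|$. Hence (25) gives

$$J_k-J_{k-1}=|\zeta_k|\,|\zeta_{k+1}+\zeta_{k-1}|\sin\vartheta\ge J_k\sin\vartheta/\varphi_k .$$

For consecutive indices of the run, it follows that

$$\log(J_k/J_{k-1})\ge1-J_{k-1}/J_k\ge1/(3\kappa\varphi_k).$$

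Suppose that the run has $r\geq1$ terms. Summing over all but the first, we obtain

$$(r-1)^2\le\sum\varphi_k\sum\varphi_k^{-1}\le\frac\pi2\cdot3\kappa\log(108\kappa^2)\le3\pi\kappa\log(11\kappa).$$

The same bound holds for the initial run, since (25) is symmetric under reversal of the indices. Therefore

$$m\le3+2\sqrt{3\pi\kappa\log(11\kappa)},$$

which proves the first assertion. The second follows from Lemma 6.1. ∎

## 8. Summary and Conclusions

Equation (1) keeps its form under inversions when $f-c$ is weighted appropriately. For $e=1/2$, inversions relate convex quadratics to the double wells (2). On these functions, the continued trajectories attain any attainable target from every initial point in almost every direction, and without exception when $T$ is contractible (Section 4). Within the radial class (17) and for $n\ge3$, this behavior singles out both the sensitivity $1/2$ and the quartic term (Section 5).

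For a contractible $T$ at a nonstationary level, a nonreal root of the secular equation gives a uniform bound on the length of the trajectories (Section 6). It also bounds the number of steps of an explicit recursion (Section 7). We have no corresponding bound when $T$ is not contractible. It also remains open whether almost all trajectories with $e=1/2$ attain the target for cubic regularization, where Theorem 5.1 shows that some do not.
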